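# Adversarial Training and Provable Robustness: Convergence from Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem of Fan and Li (2021) for joint adversarial and certified training. The one-step estimate is the difference of two inequalities, and the facts needed about the inner maximization are proved directly. The constants $8$ and $7/3$ improve to $15/2$ and $3/2$. Read literally, the published theorem is false: its proof uses four conventions that its statement omits. We prove the theorem under those conventions and show by counterexample that none can be dropped. We also give a three-line proof of the second bound of Fan and Li for all sufficiently long runs.

## 1 Introduction

Training against a bounded adversary is usually posed as the minimization of the *robust loss* (Madry et al. 2018),

$$\mathcal L(\theta)=\mathbb E_{(x_0,y)}\Big[\max_{\|x-x_0\|_\infty\le\epsilon}\ell(\theta,x;y)\Big].$$

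An attack bounds this loss from below. A verifier such as interval bound propagation (IBP; Gowal et al. 2018) bounds it from above. Fan and Li (2021) train on both bounds, and step along the bisector of the two gradients when these agree. Their main result, Theorem 1, asserts that the step size $\eta=\min\{1/(6L),\sqrt{\Delta/(TL\sigma^2)}\}$ gives

$$G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le 8\sigma\sqrt{\frac{L\Delta}{T}}+\frac{7L_{\theta x}^2\delta}{3\mu}.\tag{1}$$

The constants are defined in Sections 2 and 3. Three lines of earlier work bear on this bound.

**Adversarial training.** Sinha et al. (2017) and Wang et al. (2019) prove bounds of this form for the adversarial gradient alone, by the descent-and-telescoping method of Ghadimi and Lan (2013). Both require $T\ge L\Delta/\sigma^2$ in their arXiv versions. Fan and Li import two lemmas from Wang et al., one for the smoothness of $\mathcal L$ and one for the error of an inexact attack.

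**Biased gradients.** Ajalloeian and Stich (2020) handle a biased gradient by cancelling its squared norm through the polarization identity. We borrow this device. Their theorem needs a relative bias below one, whereas the IBP term can be as long as the true gradient. The framework of Demidovich et al. (2023) gives a rate of the same order once two moment bounds have been verified. It bounds the two moments separately, so it does not use the cancellation.

**Agreeing gradients.** Du et al. (2018) observe that an auxiliary gradient at an acute angle to the main gradient does no harm to first order. Hwang and Lim (2024) analyze bisector updates with exact gradients.

| | Fan and Li (2021) | This paper |
|---|---|---|
| Smoothness and attack error | imported | proved from one inequality |
| One-step estimate | repeated expansion, ending in eight terms | difference of two inequalities |
| Product of the two stochastic gradients | needs its own bound | never appears |
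| Constants in (1) | $8$ and $7/3$ | $15/2$ and $3/2$ |

*Table 1: The two proofs of the main theorem.*

**This work: splitting the update into three parts.** We write the update direction as the sum of the robust gradient with its attack error, the sampling noise, and the IBP term. Since $\frac16+\frac13+\frac12=1$, Cauchy–Schwarz bounds its squared norm by those of the parts, with weights $6$, $3$ and $2$. The condition $\eta\le 1/(6L)$ is exactly what is needed for the first of these to cancel.

**Main contributions.**

- A short, self-contained proof of (1), with smaller constants, under the conventions of the original proof.
- Counterexamples showing that each convention is needed, so that the literal statement admits no proof.
- Two supplements: a proof of the second bound of Fan and Li for long runs, and a version of (1) in which agreement is tested on the adversarial gradient.

## 2 Background

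Unmarked norms are Euclidean. For a data point $(x_0,y)$, let $S=\{x:\|x-x_0\|_\infty\le\epsilon\}$, drop $y$ from the notation, and let $x^*$ maximize $\ell(\theta,\cdot)$ over $S$.

**Attack quality.** The first-order stationary condition (FOSC) value of $x\in S$ is (Wang et al. 2019)

$$c(x)=\max_{x'\in S}\langle x'-x,\nabla_x\ell(\theta,x)\rangle .$$

First-order optimality gives $c(x^*)=0$. The attack, which may be randomized, returns $\hat x\in S$ with $c(\hat x)\le\delta$.

**Stochastic gradients.** Each step draws a fresh mini-batch. We write $g$ and $\hat g$ for the batch averages of $\nabla_\theta\ell(\theta,x^*)$ and $\nabla_\theta\ell(\theta,\hat x)$. The *abstract loss* $\overline{\mathcal L}$ is the expected cross-entropy of the IBP bounds, so $\overline{\mathcal L}\ge0$. Its batch gradient $\bar g$ has mean $\nabla\overline{\mathcal L}$.

The symbol $\mathbb E_t$ denotes expectation given everything before batch $t$ is drawn. The initial gaps $\Delta=\mathcal L(\theta^0)-\min\mathcal L$ and $\overline\Delta=\overline{\mathcal L}(\theta^0)-\min\overline{\mathcal L}$ are taken to be positive and finite.

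## 3 Methodology

**Overview.** We first identify the iteration that Fan and Li analyze, and then state the assumptions and results. All proofs are in the Appendix.

### 3.1 The Joint Update

Their algorithm keeps estimates $m_1,m_2$ of the adversarial and IBP gradients, and estimates $v_1,v_2>0$ of their norms. All four are fixed before the current batch is drawn. When the gradients agree, the update direction is

$$\gamma\Big(\frac{\hat g}{v_1}+\frac{\bar g}{v_2}\Big),\qquad \gamma=\frac{\langle m_1+m_2,w\rangle}{2\|w\|^2},\qquad w=\frac{m_1}{v_1}+\frac{m_2}{v_2}.\tag{2}$$

Their proof of (1) relies on the following conventions.

**(C1) Step.** It omits $\gamma$ and multiplies the step size by $\|\nabla\mathcal L(\theta^t)\|$, which it identifies with $v_1$. The iteration analyzed is therefore

$$\theta^{t+1}=\theta^t-\eta(\hat g+h),\qquad h=\frac{v_1}{v_2}\,\bar g .$$

**(C2) Normalization.** It sets $v_1=\|\nabla\mathcal L(\theta^t)\|$ and replaces both $\mathbb E_t\|\bar g\|^2/v_2^2$ and $\mathbb E_t\langle\hat g,\bar g\rangle/(v_1v_2)$ by $1$. We need only

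$$v_1\le\|\nabla\mathcal L(\theta^t)\|,\qquad \mathbb E_t\|\bar g\|^2\le v_2^2 .$$

**(C3) Agreement.** It uses the agreement hypothesis in the form

$$\langle\nabla\mathcal L(\theta^t),\nabla\overline{\mathcal L}(\theta^t)\rangle\ge0 .$$

**(C4) Horizon.** Its last line bounds $4\Delta/(\eta T)+4L\eta\sigma^2$ by $8\sigma\sqrt{L\Delta/T}$. By the equality case of the AM–GM inequality, this holds for the stated $\eta$ exactly when

$$T\ge 36L\Delta/\sigma^2 .$$

### 3.2 Theoretical Analysis

The assumptions below are contained in Assumptions 1–3 of Fan and Li.

**Assumption 1.** The gradient $\nabla_\theta\ell$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L_{\theta x}$-Lipschitz in $x$. The gradient $\nabla_x\ell$ is $L_{x\theta}$-Lipschitz in $\theta$. The gradient $\nabla\overline{\mathcal L}$ is $\overline L$-Lipschitz.

**Assumption 2.** There is $\mu>0$ such that, for every data point, every $\theta$ and all $x,x'\in S$,

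$$\ell(\theta,x')\le\ell(\theta,x)+\langle\nabla_x\ell(\theta,x),x'-x\rangle-\tfrac\mu2\|x'-x\|^2 .$$

**Assumption 3.** There are $\sigma,\bar\sigma>0$ such that $\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2$ and $\mathbb E\|\bar g-\mathbb E\bar g\|^2\le\bar\sigma^2$ at every $\theta$.

From here on,

$$L=L_{\theta\theta}+\frac{L_{\theta x}L_{x\theta}}{\mu},\qquad \zeta^2=\frac{L_{\theta x}^2\delta}{\mu},\qquad \eta=\min\Big\{\frac1{6L},\sqrt{\frac{\Delta}{TL\sigma^2}}\Big\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let (C1)–(C3) hold almost surely at every step. Under (C4),*

$$G_T\le\frac{15}{2}\,\sigma\sqrt{\frac{L\Delta}{T}}+\frac{3L_{\theta x}^2\delta}{2\mu},$$

*and in particular (1) holds. Without (C4), the same bound holds after adding $18L\Delta/T$.*

Fan and Li state the next inequality, their Theorem 2, for disagreeing gradients and with no restriction on $T$. Section 4 shows that some restriction is needed.

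**Theorem 2.** *Let Assumption 1 hold and let $T\ge\overline L/(16\bar\sigma^2\overline\Delta)$. Then any random sequence of iterates satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\overline{\mathcal L}(\theta^t)\|^2\le2\bar\sigma\sqrt{\frac{\overline L\,\overline\Delta}{T}}\Big(1+\sum_{t=0}^{T-1}\big(1+\mathbb E\,\overline{\mathcal L}(\theta^t)\big)^2\Big).$$

The right side grows at least like $\sqrt T$, so this inequality does not imply convergence.

The agreement hypothesis can also be read as referring to the adversarial gradient $g_{\rm adv}=\mathbb E_t\hat g$. This reading is covered by a separate statement, on which Theorem 1 does not depend.

**Proposition 3.** *Let Assumptions 1–3 and (C1)–(C4) hold, with $g_{\rm adv}$ in place of $\nabla\mathcal L(\theta^t)$ in (C2) and (C3). Then*

$$G_T\le5\sigma\sqrt{\frac{L\Delta}{T}}+\Big(1+\frac1{1-2L\eta}\Big)\frac{L_{\theta x}^2\delta}{\mu}.$$

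*The factor in parentheses is at most $5/2$. For $T\ge64L\Delta/\sigma^2$ it is at most $7/3$, and then (1) holds.*

## 4 Counterexamples

Each counterexample to (1) below satisfies Assumptions 1–3 and three of the four conventions. In each, $\overline{\mathcal L}\ge\mathcal L$, and the adversarial and abstract gradients have positive inner product at every step. The losses are quadratics that meet the hypotheses; they are not derived from networks.

**Setup.** The first three examples use $S=[-1,1]$, $\ell(\theta,x)=\frac12(1+\theta^2-x^2)$, $\theta^0=1$ and an exact attack. Thus $\mathcal L(\theta)=\frac12(1+\theta^2)$ and $\delta=0$. We may take $L_{\theta\theta}=L_{\theta x}=L_{x\theta}=\mu=1$ and any $\sigma>0$. Then $L\Delta=1$, and (1) reads $G_T\le8\sigma/\sqrt T$.

**Without (C1).** Take $\sigma=1$, $T>64$ and $\overline{\mathcal L}=K\mathcal L$ with $K=4/\eta-1$. Move along (2) with step size $\eta$, using exact gradients and norms as the estimates. Since $m_2=Km_1$ and $v_2=Kv_1$, we have $\gamma=(1+K)v_1/4$, and the direction is $(1+K)\theta^t/2$. Hence $\theta^{t+1}=-\theta^t$ and $G_T=1>8/\sqrt T$.

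**Without (C2).** Take $\sigma=1$, $T\ge36$ and batches of size one. Let the abstract loss of a sample be $1+\theta^2+y\theta+M^2$, with $y$ uniform on $\{-M,M\}$. Use the norms of the full gradients, $v_1=|\theta^t|$ and $v_2=2|\theta^t|$. Then

$$\theta^{t+1}=(1-2\eta)\theta^t-\eta y_t/2 .$$

For all but finitely many $M$, no iterate vanishes. We have $\mathbb E(\theta^t)^2\ge\eta^2M^2/4$ for $t\ge1$, so (1) fails for large $M$.

**Without (C4).** Take $\overline{\mathcal L}=\mathcal L$ and $v_1=v_2=|\theta^t|$, so that $\theta^t=(1-2\eta)^t$. The term $t=0$ gives $G_T\ge1/T$, which contradicts (1) when $\sigma<1/(8\sqrt T)$.

Theorem 2 fails in the same way without its restriction. Take $T=1$, $\overline{\mathcal L}(\theta)=(\theta-2)^2+5$, the weak attack $\hat x=1$, and an FOSC threshold below $c(\hat x)=2$. The gradients $1$ and $-2$ disagree. The left side is $4$, and the right side tends to $0$ with $\bar\sigma$.

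**Without (C3).** Take $S=[0,6]^2$, $\theta^0=(6,5)$, and

$$\ell=\tfrac12\|\theta\|^2-\langle\theta,x\rangle-50\|x\|^2,\qquad\overline{\mathcal L}=3.03\|\theta\|^2-36.3(\theta_1+\theta_2)+300 .$$

Here $L_{\theta\theta}=L_{\theta x}=L_{x\theta}=1$, $\mu=100$ and $L=1.01$. On the positive quadrant, $x^*=0$ and $\nabla\mathcal L(\theta)=\theta$. Set $\sigma^2=36L\Delta/T$, so that $\eta=1/6.06$.

At $(6,5)$ let the attack return $\hat x=(0,5.06)$. Its FOSC value is $\delta=5.06\cdot511$, so $\zeta^2<26$. The gradients $\hat g=(6,-0.06)$ and $\bar g=(0.06,-6)$ have positive inner product and equal norms. With $v_1=v_2$ equal to this norm, the next iterate is $(5,6)$. The mirrored attack then leads back to $(6,5)$.

Thus $G_T=61$ for every $T$, while the right side of (1) is $48L\Delta/T+\frac73\zeta^2$, which is below $61$ for large $T$. The example meets the hypotheses of Proposition 3, so the constant $7/3$ cannot hold there under (C4) alone.

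## 5 Conclusion

The bound of Fan and Li follows from a polarization identity and one weighted Cauchy–Schwarz inequality. Like the original proof, ours concerns the rescaled iteration (C1). For the unscaled direction (2), the bound is false under the stated assumptions.

## Appendix

### The Inner Maximization

Both conclusions of the following lemma are due to Sinha et al. (2017) and Wang et al. (2019). We prove them by comparing function values, a standard technique in perturbation analysis (Bonnans and Shapiro 2000) and for inexact oracles (Devolder et al. 2014). The proof needs neither Danskin's theorem nor continuity of the maximizer.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) $\|\hat g-g\|\le\zeta$.*

*(b) $\mathcal L$ is differentiable, $\nabla\mathcal L=\mathbb Eg$, and for all $\theta$ and $s$,*
$$\mathcal L(\theta+s)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),s\rangle+\tfrac L2\|s\|^2 .$$

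*Proof.* Fix a data point and $\theta$. By Assumption 2,

$$\ell(\theta,x')-\ell(\theta,x)\le c(x)-\tfrac\mu2\|x'-x\|^2\qquad(x,x'\in S).\tag{3}$$

(a) Adding (3) for the pairs $(x^*,\hat x)$ and $(\hat x,x^*)$ gives $\mu\|\hat x-x^*\|^2\le\delta$. Apply the $L_{\theta x}$-Lipschitz bound and average over the batch.

(b) Let $x\in S$ and $r=\|x-x^*\|$. Consider the mixed difference

$$\ell(\theta+s,x)-\ell(\theta+s,x^*)-\ell(\theta,x)+\ell(\theta,x^*).$$

The mean value theorem in $\theta$ bounds it by $L_{\theta x}r\|s\|$, and the mean value theorem in $x$ bounds it by $L_{x\theta}r\|s\|$. It is therefore at most the geometric mean of these bounds. By (3) and $c(x^*)=0$,

$$\ell(\theta+s,x)-\ell(\theta+s,x^*)\le\sqrt{L_{\theta x}L_{x\theta}}\,r\|s\|-\tfrac\mu2r^2\le\frac{L_{\theta x}L_{x\theta}}{2\mu}\|s\|^2 .$$

The maximum of the left side over $x\in S$ is nonnegative and obeys the final bound. Also, $\ell(\theta+s,x^*)$ is within $\frac12L_{\theta\theta}\|s\|^2$ of its linearization at $\theta$. Hence

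$$\Big|\max_{x\in S}\ell(\theta+s,x)-\ell(\theta,x^*)-\langle\nabla_\theta\ell(\theta,x^*),s\rangle\Big|\le\tfrac L2\|s\|^2 .$$

Averaging over the data gives $|\mathcal L(\theta+s)-\mathcal L(\theta)-\langle\mathbb Eg,s\rangle|\le\frac L2\|s\|^2$, which contains all three claims. ∎

### Proof of Theorem 1

Fix $t$ and put $a=\nabla\mathcal L(\theta^t)$, $e=\hat g-g$ and $n=g-a$. The update direction is $d=(a+e)+n+h$, and Lemma 1(b) gives

$$\tfrac2\eta\big(\mathcal L(\theta^t)-\mathbb E_t\mathcal L(\theta^{t+1})\big)\ge2\,\mathbb E_t\langle a,d\rangle-L\eta\,\mathbb E_t\|d\|^2.\tag{4}$$

We have $\mathbb E_tn=0$ and $\|e\|\le\zeta$ by Lemma 1, and $\langle a,\mathbb E_th\rangle\ge0$ by (C3). The identity $2\langle a,a+e\rangle=\|a+e\|^2+\|a\|^2-\|e\|^2$ therefore gives

$$2\,\mathbb E_t\langle a,d\rangle\ge\mathbb E_t\|a+e\|^2+\|a\|^2-\zeta^2.\tag{5}$$

Since $\frac16+\frac13+\frac12=1$, Cauchy–Schwarz gives $\|d\|^2\le6\|a+e\|^2+3\|n\|^2+2\|h\|^2$. We have $\mathbb E_t\|n\|^2\le\sigma^2$ by Assumption 3 and $\mathbb E_t\|h\|^2\le\|a\|^2$ by (C2). As $L\eta\le\frac16$,

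$$L\eta\,\mathbb E_t\|d\|^2\le\mathbb E_t\|a+e\|^2+3L\eta\sigma^2+\tfrac13\|a\|^2.\tag{6}$$

Subtracting (6) from (5) shows that the right side of (4) is at least $\frac23\|a\|^2-\zeta^2-3L\eta\sigma^2$. Take expectations, which are finite by induction because $\mathcal L$ is bounded below, and sum over $t$:

$$G_T\le\frac{3\Delta}{\eta T}+\frac92L\eta\sigma^2+\frac32\zeta^2 .$$

With $R=\sigma\sqrt{L\Delta/T}$, the choice of $\eta$ gives $L\eta\sigma^2\le R$ and $\Delta/(\eta T)=\max\{R,\,6L\Delta/T\}$. This maximum equals $R$ under (C4), and is always at most $R+6L\Delta/T$. ∎

**Remark.** Condition (C2) enters only in (6). For arbitrary estimates $v_1,v_2$, including moving averages, put $\tau_t^2=\max\{0,\mathbb E_t\|h\|^2-\|a\|^2\}$. Then (6) gains the term $2L\eta\tau_t^2$, and Theorem 1 holds without (C2) after adding $\frac{3L\eta}{T}\sum_t\mathbb E\tau_t^2$.

### Proof of Theorem 2

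We use the classical bound on the gradient of a smooth nonnegative function. A gradient step of size $1/\overline L$ gives $0\le\overline{\mathcal L}(\theta)-\|\nabla\overline{\mathcal L}(\theta)\|^2/(2\overline L)$. Since $4z\le(1+z)^2$,

$$\mathbb E\|\nabla\overline{\mathcal L}(\theta^t)\|^2\le2\overline L\;\mathbb E\,\overline{\mathcal L}(\theta^t)\le\tfrac12\overline L\,\big(1+\mathbb E\,\overline{\mathcal L}(\theta^t)\big)^2 .$$

Average over $t$. The restriction on $T$ is equivalent to $\overline L/(2T)\le2\bar\sigma\sqrt{\overline L\,\overline\Delta/T}$. ∎

### Proof of Proposition 3

Keep the notation of the proof of Theorem 1. Put $\lambda=L\eta\le\frac16$, $b=\mathbb E_t\hat g$, $u=\mathbb E_th$ and $p=\mathbb E_te=b-a$. The hypotheses and Lemma 1 give

$$\langle b,u\rangle\ge0,\qquad\|u\|^2\le\mathbb E_t\|h\|^2\le\|b\|^2,\qquad\|p\|\le\zeta .$$

The direction $d$ has mean $b+u$ and centered part $n+(e-p)+(h-u)$. In place of (5) and (6) we therefore have

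$$2\,\mathbb E_t\langle a,d\rangle=\|a\|^2+\|b\|^2-\|p\|^2+2\langle b,u\rangle-2\langle p,u\rangle,$$

$$\mathbb E_t\|d\|^2\le\|b+u\|^2+3\sigma^2+3\big(\zeta^2-\|p\|^2\big)+3\big(\|b\|^2-\|u\|^2\big).$$

Subtract $\lambda$ times the second line from the first. Discard the nonnegative term $2(1-\lambda)\langle b,u\rangle$, and use $\|p\|^2+3\lambda(\zeta^2-\|p\|^2)\le\zeta^2$. The right side of (4) is then at least

$$\|a\|^2-\zeta^2-3\lambda\sigma^2+(1-4\lambda)\|b\|^2+2\lambda\|u\|^2-2\zeta\|u\| .$$

Since $\|b\|\ge\|u\|$, the last three terms sum to at least $(1-2\lambda)\|u\|^2-2\zeta\|u\|\ge-\zeta^2/(1-2\lambda)$. Summing as before gives

$$G_T\le\frac{2\Delta}{\eta T}+3\lambda\sigma^2+\Big(1+\frac1{1-2\lambda}\Big)\zeta^2 .$$

Under (C4) we have $\lambda=\sqrt{L\Delta/(T\sigma^2)}$, so the first two terms sum to $5R$. The factor in parentheses is at most $5/2$ because $\lambda\le\frac16$. If $T\ge64L\Delta/\sigma^2$, then $\lambda\le\frac18$ and the factor is at most $7/3$. ∎
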